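\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Identifying the Features of a Nonlinear Additive Judge\\ from Verdicts Alone: Five Is the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) can name the features on which it compares two items, but nothing guarantees that these features drive its verdicts. We ask whether the verdicts themselves determine the features. We study judges that add up one contribution per feature. Each contribution is an unknown monotone, real-analytic function of the two items' scores. The scores are also unknown; they range over a connected open set and may be dependent. We prove that if there are at least five features and none enters linearly, then knowing only which item wins determines the whole rubric. Any continuous scores and additive rule of this kind that give the same winners, with no more features, coincide with the judge's up to order, shifts and one common scale. Both conditions are sharp: uniqueness always fails when a feature enters linearly, and we give counterexamples with four or fewer nonlinear features. For a known compact class of such judges with no periodic contribution, and under a margin condition on the noise, an exhaustive-search estimator recovers the scores to any fixed average accuracy from a bounded number of verdicts per item on average. Once this fit is accurate enough, new items are scored against random anchors at the rate, up to a logarithm, that would be optimal if the rubric were known.
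\end{abstract}

\section{Introduction}

A hiring manager asks an LLM to compare cover letters two at a time. For each pair it picks a winner and gives its reasons: more experience, a stronger degree, a security certificate. A rejected applicant later asks what the decision was really based on. The manager has thousands of stated reasons, but they all come from the system under review. She would like to check them against what it did, which is only to pick winners.

Arnaudo, Bennouna and Martin~\cite{abm} showed how to turn such reasons, or \emph{rationales}, into a rubric: a list of features with a score for every item on each. They also proposed an audit of the judge in which the spread of a feature's scores measures its importance. In that audit the verdict depends only on each item's total score. The division of the total among the features is therefore inferred entirely from the rationales, and the rationales of LLMs can be unfaithful~\cite{turpin,tapwal}.

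A natural check is to ask whether the discovered rubric predicts the verdicts. This is conclusive only if no different rubric predicts them equally well, which seems too much to hope for. A verdict is a single bit, it names no feature, and a sum can be split in many ways. However, a judge that tends to overlook small differences, as in the citation model of~\cite{abm}, responds \emph{nonlinearly} to each feature. Tversky~\cite{tversky} showed that with three or more features such a judge has intransitive preferences. We show that with five or more, those preferences contain the entire rubric.

\paragraph{Contributions.}
Our main result (Theorem~\ref{thm:main}) concerns additive judges with monotone analytic contributions, on items whose scores fill a connected open set. If there are $K\ge5$ features, all nonlinear, then the relation ``$x$ beats $y$'' has only one continuous additive explanation with at most $K$ features. The scores, the contributions and the relative importance of the features are all identified. The theorem uses no rationales, covariates or win probabilities, and assumes neither a parametric form nor independent features. For contributions that depend only on score gaps, the judge may also have a linear holistic term among its $K\ge5$ features. Each nonlinear feature is then still identified, up to an affine map.

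The threshold is exact (Theorem~\ref{thm:sharp}). There are two four-feature judges that agree on every pair of items, although each feature of one mixes all four features of the other.

We then turn identification into estimation, for a compact class of non-periodic judges and unknown noise with a margin. A random comparison graph of bounded mean degree gives any fixed average accuracy, even when a small fraction of the verdicts is corrupted (Theorem~\ref{thm:sparse}). New items can then be scored at a nearly optimal rate (Theorem~\ref{thm:new}). These two results are information-theoretic: the first estimator is an exhaustive search, and our bound on the degree is not explicit.

\section{Related work}

\paragraph{Feature discovery with LLM judges.}
The guarantee in~\cite{abm} is an explicit sup-norm rate for a local maximizer of the likelihood. It assumes one feature, known link functions, comparisons of all pairs, and rationales that follow the model. We address a prior question: whether a judge's features are well defined by its behavior at all.

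\paragraph{Nontransitive additive measurement.}
Our model is the smooth, monotone case of nontransitive additive conjoint measurement~\cite{fishburn,vind}. That framework extends Tversky's additive difference model~\cite{tversky} and contains regret theory~\cite{loomes}. Its uniqueness theorems are the closest earlier results. They take the items as points of a \emph{given} product of attributes, and show that the contributions are then unique up to a common factor. To our knowledge, uniqueness of the attributes themselves has not been established.

\paragraph{Statistical models of intransitivity.}
Bower and Balzano~\cite{bower} estimate a salience model whose item features are known. Lee and Chen~\cite{lee} obtain minimax rates for a matrix of intransitive win probabilities, without decomposing it into features. Chawla, Thompson and Young~\cite{chawla} document systematic intransitivity in LLMs and fit mixtures of Bradley--Terry models, checking recovery by simulation. Such mixtures are additive judges in our sense. For two components, their generic identifiability from exact probabilities with a known link is proved in~\cite{zhang}.

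\paragraph{Identifiability and rigidity.}
Theorem~\ref{thm:main} resembles the identifiability theorem of independent component analysis~\cite{comon}, with linear features in the role of Gaussian sources. Its proof borrows three ideas from geometry. Deducing smoothness of a homeomorphism from the curves it preserves follows Hawking, King and McCarthy~\cite{hkm}. Our rank invariant is the rotational curvature of Phong and Stein~\cite{phong}, a real analogue of the Levi form used in equivalence problems for hypersurfaces~\cite{isaev}. The last step is in the spirit of the rank bounds for webs~\cite{chern}. We prove everything we need from these sources.

\section{Method}
\label{sec:method}

We first describe the judge and state what its verdicts determine. We then give an estimator for sparse, noisy comparisons and a rule for scoring new items. The proofs are in Appendices~\ref{app:id} and~\ref{app:est}.

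\paragraph{Choice model.}
A \emph{kernel} on an open interval $I$ is a real-analytic function $\phi:I\times I\to\R$ with
\begin{equation}\label{eq:kernel}
\phi(s,t)=-\phi(t,s),\qquad \partial_1\phi(s,t)>0,\qquad \partial_1\phi(s,s)=1 .
\end{equation}
It gives the advantage of score $s$ over score $t$ on one feature. The last condition only fixes the unit of measurement: it can always be arranged by replacing the score $s$ with $\int^s\partial_1\phi(r,r)\,dr$. A kernel is \emph{linear} if $\phi(s,t)=s-t$ and \emph{nonlinear} otherwise. It is a \emph{difference kernel} if it depends only on $s-t$.

A \emph{rubric} is a list $\phi=(\phi_1,\dots,\phi_K)$ of kernels on intervals $I_1,\dots,I_K$. The score vectors of the possible items form a nonempty connected open set $\Omega\subseteq\prod_kI_k$. Item $x$ \emph{beats} item $y$ when the margin
\begin{equation}\label{eq:margin}
\Phi(x,y)=\sum_{k=1}^K\phi_k(x_k,y_k)
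\end{equation}
is positive, and the two are \emph{tied} when it is zero.

A competing explanation consists of a rubric $\psi$ on intervals $J_1,\dots,J_L$, with margin $\Psi$, and a continuous map $h:\Omega\to\prod_lJ_l$ that gives each item its new scores. It \emph{reproduces the verdicts} if
\begin{equation}\label{eq:same}
\sgn\Psi(h(x),h(y))=\sgn\Phi(x,y)\qquad\text{for all }x,y\in\Omega .
\end{equation}
We do not assume that $h$ is smooth or injective.

\paragraph{Theoretical guarantees.}
Verdicts cannot reveal the order of the features, the origin of each scale, or a common unit. With five nonlinear features they reveal everything else.

\begin{theorem}[Verdicts determine the rubric]\label{thm:main}
Let $K\ge5$, and let $(\psi,h)$ reproduce the verdicts of $\phi$ on $\Omega$ with $L\le K$ features.
\begin{enumerate}
\item[(a)] Suppose that every $\phi_k$ is nonlinear. Then $L=K$ and, after reordering the new features, there are $c>0$ and $b\in\R^K$ such that for all $x,y\in\Omega$ and all $k$,
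\[
h(x)=cx+b,\qquad \psi_k\big(h_k(x),h_k(y)\big)=c\,\phi_k(x_k,y_k).
\]
\item[(b)] Suppose that $\phi_K$ is linear, the other $\phi_k$ are nonlinear, and both rubrics consist of difference kernels. Then $L=K$ and, after reordering, $\psi_K$ is linear, $h_k(x)=a_kx_k+b_k$ with $a_k\ne0$ for every $k<K$, and $\sum_kh_k(x)$ is an increasing affine function of $\sum_kx_k$.
\end{enumerate}
\end{theorem}

The set $\Omega$ can be arbitrarily small and need not be a product. The idea of the proof is to look at the hypersurface of tied pairs. The mixed second derivative of the margin defines a bilinear form there, whose rank does not depend on how items are scored. For nearby items, a rank of at most two equals the number of nonlinear features on which they differ. The verdicts thus reveal which ties trade one feature against exactly one other, and these trades single out the axes. The count needs $K\ge5$, because items that differ on all $K$ features can give rank $K-2$.

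\paragraph{Parameter estimation.}
Now let the scores $x_1,\dots,x_n$ of $n$ items be drawn independently from a distribution $\mu$; subscripts $i,j$ index items in this paragraph. Each pair is compared once with probability $d/n$, independently. We set $Y_{ij}=-Y_{ji}=1$ if $i$ is chosen over $j$, and $Y_{ij}=0$ if the pair is not compared. Nothing else is observed. The true pair $(\phi,\mu)$ belongs to a known class $\gC$, and $R$ and $K_{\max}$ are fixed constants.

\begin{assumption}[Compact class]\label{a:class}
In each $(\phi,\mu)\in\gC$, the rubric has $K\in[5,K_{\max}]$ nonlinear kernels, defined on intervals containing $[-R,R]$. The distribution $\mu$ has a density that is bounded above and away from zero on a connected open set $\Omega\subseteq(-R,R)^K$ and vanishes elsewhere. Origin and unit are fixed by $\E_\mu x=0$ and $\E_\mu\norm{x}^2=1$. For each $K$, the class is compact for uniform convergence of kernels on $[-R,R]^2$ and weak convergence of distributions.
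\end{assumption}

\begin{assumption}[No periodic kernel]\label{a:period}
For every kernel in the class and all $s\neq s'$ in $[-R,R]$, the function $\phi_k(s,\cdot)-\phi_k(s',\cdot)$ is not constant.
\end{assumption}

\begin{assumption}[Noise margin]\label{a:noise}
Given the scores and the graph, verdicts are independent. A verdict on $(x,y)$ has unknown mean $v(x,y)=-v(y,x)$, with $v\,\sgn\Phi\ge\kappa|\Phi|^\alpha$ wherever $\Phi\ne0$, for constants $\kappa>0$ and $\alpha\ge0$.
\end{assumption}

The class can be infinite-dimensional. For example, take the difference kernels $f(s-t)$ where $f$ extends holomorphically to a fixed strip around $\R$ with a fixed bound, and $f'$ has a fixed positive lower bound on $[-3R,3R]$. Take the normalized densities that lie between two fixed positive constants on some convex open set. The selection theorems of Montel and Blaschke give compactness. Since $f$ is bounded on $\R$, it is nonlinear and satisfies A\ref{a:period}. In A\ref{a:noise}, $\alpha=0$ covers a noiseless judge. The case $\alpha=1$ covers a judge that sees the pair in random order and picks the first item with probability $F(\Phi+\beta)$, for any position bias $\beta$ and any link $F$ with a positive continuous derivative.

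We maximize agreement with the verdicts, as in the maximum score method~\cite{manski}:
\begin{equation}\label{eq:estimator}
\text{maximize }\ \sum_{i,j}Y_{ij}\sgn\Psi(z_i,z_j)\quad\text{subject to}\quad W_1\Big(\frac1n\sum_i\delta_{z_i},\,\nu\Big)\le\frac1{\log n}.
\end{equation}
The maximum is over $(\psi,\nu)\in\gC$, with any number $L$ of features, and $z_1,\dots,z_n\in[-R,R]^L$. Here $W_1$ is the Wasserstein distance. The constraint stops the fitted scores from collapsing onto each other.

\begin{theorem}[Recovery at bounded degree]\label{thm:sparse}
Assume A\ref{a:class}--A\ref{a:noise}. For every $\varepsilon>0$ there is $d_0=d_0(\varepsilon,\gC,\kappa,\alpha)$ such that, for all $n\ge d\ge d_0$, the following holds with probability at least $1-\varepsilon$, even if an adversary reverses up to $nd/d_0$ verdicts. Every maximizer of \eqref{eq:estimator} has exactly $K$ features and, after reordering them,
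\[
\frac1n\sum_{i=1}^n\norm{z_i-x_i}\;+\;\max_k\sup_{[-R,R]^2}|\psi_k-\phi_k|\ \le\ \varepsilon .
\]
\end{theorem}

\paragraph{Scoring new items.}
As in~\cite{abm}, a new item can be compared with items that are already scored. Choose $m$ of the $n$ items uniformly at random as anchors, and let $Y_j$ be the new item's verdict against anchor $j$. Using the fit \eqref{eq:estimator}, let $\hat x$ maximize $\sum_jY_j\sgn\Psi(z,z_j)$ over the points $z$ of the grid $m^{-1}\mathbb Z^L\cap[-R,R]^L$.

\begin{theorem}[Rate for new items]\label{thm:new}
Assume A\ref{a:class}--A\ref{a:noise} and fix the judge. For $\mu$-almost every score vector $x$ of the new item there is a constant $C$ such that, for every $m\ge2$ and with features ordered as in Theorem~\ref{thm:sparse},
\[
\limsup_{n\ge d\to\infty}\ \PP\Big(\norm{\hat x-x}>C\Big(\frac{\log m}{m}\Big)^{1/(2\alpha+1)}\Big)\le\frac1m .
\]
With $m$ random anchors, no estimator achieves error $o(m^{-1/(2\alpha+1)})$ in probability, uniformly over a neighborhood of $x$ and over the noise allowed by A\ref{a:noise}, even if it knows the rubric and the anchors' scores.
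\end{theorem}

\section{Judges with Fewer Than Five Features}

The number five is not an artifact of the proof.

\begin{theorem}[Sharpness]\label{thm:sharp}
For each $K\le4$, the conclusion of Theorem~\ref{thm:main}(a) fails, with $L=K$, for some rubric of nonlinear difference kernels on $\Omega=\R^K$. For $K=2,3,4$, the map $h$ can be linear and invertible, with every new feature depending on all the old ones. For every $K\ge2$, the conclusion also fails for every rubric that has a linear kernel.
\end{theorem}

\begin{proof}
Write $\Delta=x-y$. For $K=4$, let $f(t)=\arctan(\tanh t)$ and $\omega=e^{i\pi/4}$. Then
\[
\sqrt{\cosh2t}\;e^{if(t)}=\cosh t+i\sinh t=(\omega e^t+\bar\omega e^{-t})/\sqrt2 .
\]
Multiply these identities at $t=\Delta_1,\dots,\Delta_4$ and take imaginary parts. On the right, only the terms with exactly one or three factors $\omega$ remain. With $\Sigma=\Delta_1+\dots+\Delta_4$, we get
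\[
\sin\Big(\sum_{k=1}^4f(\Delta_k)\Big)\prod_{k=1}^4\sqrt{\cosh2\Delta_k}=\frac12\sum_{k=1}^4\sinh(\Sigma-2\Delta_k).
\]
Since $|f|<\pi/4$, the sine has the sign of its argument. So the judge that applies $f$ to the gaps in $x_1,\dots,x_4$ always agrees with the judge that applies $\sinh$ to the gaps in $h_k(x)=x_1+\dots+x_4-2x_k$.

For $K=3$ and $\Sigma=\Delta_1+\Delta_2+\Delta_3$, the addition formulas give
\[
(\tanh\Delta_1+\tanh\Delta_2+2\tanh\Delta_3)\prod_{k=1}^3\cosh\Delta_k
=\sinh\Sigma+\tfrac12\sinh(\Sigma-2\Delta_1)+\tfrac12\sinh(\Sigma-2\Delta_2).
\]
The three linear forms on the right are independent. Setting $\Delta_2=0$ and collecting terms gives an example with $K=2$. In both examples, rescaling each score by its coefficient restores \eqref{eq:kernel}. For $K=1$, any increasing non-affine continuous $h$ works.

Finally, if $\phi_K$ is linear, take $\theta>0$ and move $\theta\Delta_1$ from feature $K$ to feature $1$. That is, set $h_1=(1+\theta)x_1$, $h_K=x_K-\theta x_1$ and $\psi_1((1+\theta)s,(1+\theta)t)=\phi_1(s,t)+\theta(s-t)$, and keep the rest. The margin is unchanged.
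\end{proof}

\begin{remark}
In the four-feature example $h/2$ is orthogonal. If the old features are independent standard Gaussians, the new ones are also independent, so assuming independence would not lower the threshold. The condition $L\le K$ cannot simply be dropped either: for any $K$, the product of $\sum_k\tanh\Delta_k$ and $\prod_k\cosh\Delta_k$ is a positive combination of terms $\sinh(\pm\Delta_1\pm\dots\pm\Delta_K)$.
\end{remark}

\section{Application to Auditing}

\paragraph{A judge that weighs its reasons.}
In the model of~\cite{abm}, a feature with score gap $t$ is cited with probability $\sigma(\log(2\cosh t)+\gamma_k)$, where $\sigma$ is the sigmoid. If cited, it favors the first item with probability $\sigma(t+\beta)$. Let $T_k\in\{-1,0,1\}$ be the outcome. Suppose the judge keeps these reasons to itself and picks the first item with probability $(1+\sum_kw_kT_k)/2$, where $w_k>0$ and $\sum_kw_k\le1$. Under random presentation order, its mean verdict is $\sum_kf_k(\Delta_k)$ with
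\[
f_k(t)=w_k\,\sigma\big(\log(2\cosh t)+\gamma_k\big)\,\big[\sigma(\beta+t)-\sigma(\beta-t)\big].
\]
Each $f_k$ is odd and analytic with $f_k'>0$. It is bounded, hence nonlinear. After scaling score $k$ by $f_k'(0)$, Theorem~\ref{thm:main}(a) applies for $K\ge5$ and all $w$, $\gamma$ and $\beta$. It likewise applies to Bradley--Terry mixtures with at least five components, where $f_k(t)=w_k\tanh(t/2)$, provided the component scores fill a connected open set.

\paragraph{What a successful check proves.}
Let a judge satisfy the hypotheses of Theorem~\ref{thm:main}(a), and let an auditor extract at most $K$ features from its rationales. If these features, with some rubric, reproduce the verdicts, then they are the judge's own. Moreover, in the units \eqref{eq:kernel}, the margin between similar items is $\sum_k\Delta_k$ to first order, which is the verdict model of the audit in~\cite{abm}. The importance measure proposed there, the standard deviation of score $k$, is thus identified up to one factor common to all features. For a judge that is exactly linear, Theorem~\ref{thm:sharp} shows that no such check is possible.

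\section{Conclusion}

An analytic additive judge with at least five nonlinear features has only one smallest rubric, and its verdicts determine it. Five is the least number for which this is always true. For such judges, the faithfulness of a discovered rubric is a question about observable behavior. Our results concern continuous scores, and they identify those scores without naming them. An efficient algorithm and an explicit bound on $d_0$ remain open.

\appendix
\numberwithin{equation}{section}

\section{Identification Theory}
\label{app:id}

\subsection{Notation and external tools}

Write $U(x)=\sum_kx_k$, $\vone^\perp=\{\xi\in\R^K:U(\xi)=0\}$, and $e_k$ for the standard basis vectors. Let
\[
p_k(s,t)=\phi_k(s,t)-(s-t),\qquad \delta_k=\partial_1\partial_2\phi_k,\qquad S_x=\{y:\Phi(x,y)=0\}.
\]
The same objects for $\psi$ carry a tilde. The gradients $\nabla_1\Phi$ and $\nabla_2\Phi$ in the first and second item have no zero entry, so $S_x$ is an analytic hypersurface through $x$. Skew-symmetry gives $\delta_k(s,s)=0$ and $\partial_2\phi_k(s,s)=-1$. By \eqref{eq:kernel}, $\phi_k$ is linear if and only if $\delta_k\equiv0$.

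Call $x$ \emph{regular} if $\delta_k(x_k,\cdot)\equiv0$ for at most one $k$. For a nonlinear kernel, the scores $s$ with $\delta_k(s,\cdot)\equiv0$ form a closed discrete set, which is empty for a difference kernel. So if at most one kernel is linear, the regular points are open and dense, and for difference kernels every point is regular. If no kernel is linear, the irregular points form a locally finite union of affine subspaces of codimension two.

\begin{fact}[Invariance of domain]\label{f:domain}
If a nonempty open subset of $\R^K$ has a continuous injection into $\R^L$ with $L\le K$, then $L=K$ and the injection is a homeomorphism onto an open set.
\end{fact}

\begin{fact}[Lebesgue; Cauchy]\label{f:ode}
A monotone function on an interval is differentiable almost everywhere. A differentiable solution of $f'(t)=F(t,f(t))$, with $F$ analytic, is analytic.
\end{fact}

\subsection{Two lemmas on ties}

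\begin{lemma}[Separable equations]\label{lem:sep}
Let $r\ge3$. For $k\le r$, let $f_k,g_k$ be analytic on an open interval, with $f_k'$ nowhere zero. If $\sum_kg_k(w_k)$ is constant on a nonempty relatively open subset of $\{\sum_kf_k(w_k)=0\}$, then there is a constant $\lambda$ with $g_k'=\lambda f_k'$ for all $k$.
\end{lemma}

\begin{proof}
On that subset the gradients of the two sums are proportional, so $g_k'(w_k)/f_k'(w_k)$ does not depend on $k$. Since $r\ge3$, any two coordinates vary freely there. The ratios are therefore locally equal to one constant, and by analyticity they equal it everywhere.
\end{proof}

\begin{lemma}[Spanning]\label{lem:span}
Let $K\ge3$, let $x$ be regular, and let $E$ be a proper subspace of $\R^K$. Then $\{y\in S_x:\nabla_1\Phi(x,y)\in E\}$ is closed and nowhere dense in $S_x$.
\end{lemma}

\begin{proof}
The set is closed. If it has interior, some $\xi\neq0$ satisfies $\sum_k\xi_k\partial_1\phi_k(x_k,y_k)=0$ on an open subset of $S_x$. Lemma~\ref{lem:sep} gives $\xi_k\delta_k(x_k,\cdot)=\lambda\,\partial_2\phi_k(x_k,\cdot)$ for all $k$. Evaluating at $x_k$ gives $\lambda=0$. By regularity, $\xi$ then has only one nonzero entry, which contradicts $\partial_1\phi_k>0$.
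\end{proof}

\subsection{Stage 1: the new scores are analytic}

For the rest of this appendix, $K\ge5$, $L\le K$, \eqref{eq:same} holds, and at most one $\phi_k$ is linear.

\begin{lemma}[Automatic smoothness]\label{lem:smooth}
We have $L=K$, at most one $\psi_l$ is linear, and $h$ is a local homeomorphism at every regular point. The set $\Omega_0$ of regular $x\in\Omega$ with $h(x)$ regular for $\psi$ is open and dense, and $h$ is a local analytic diffeomorphism on it.
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates from ties.}
Let $y\in S_x\cap\Omega$, and let $\gamma$ be an analytic arc in $\Omega$ with $\gamma(0)=y$, transversal to $S_x$. For $x'$ near $x$, the equation $\Phi(x',\gamma(t))=0$ has a unique small solution $t=\tau(x')$. We call $\tau$ the \emph{gauge} of the arc. It is analytic, and $\nabla\tau(x)$ is a nonzero multiple of $\nabla_1\Phi(x,y)$.

If $x$ is regular, Lemma~\ref{lem:span} provides $K$ gauges that form a chart at $x$. Distinct points near $x$ therefore have distinct sets of ties in $\Omega$. By \eqref{eq:same}, $h$ is injective near $x$. By Fact~\ref{f:domain}, $L=K$ and $h$ is a local homeomorphism at $x$. If two kernels $\psi_l,\psi_m$ were linear, then $h(x)$ and $h(x)+\epsilon(e_l-e_m)$ would have the same ties, and so would their preimages near $x$. Hence at most one is linear, and $\Omega_0$ is open and dense.

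\emph{Step 2: arcs that are analytic on both sides.}
Fix $x\in\Omega_0$ and an open neighborhood $V\subseteq\Omega_0$ on which $h$ is a homeomorphism. For $y\in V$, call a list of points $w_j\in S_y\cap V$ \emph{generic at $y$} if any $K$ or fewer of the vectors $\nabla_1\Phi(y,w_j)$ are independent, and the same holds for the vectors $\nabla_1\Psi(h(y),h(w_j))$. A single point is generic. The map $h$ carries $S_y\cap V$ homeomorphically onto $\tilde S_{h(y)}\cap h(V)$. So by Lemma~\ref{lem:span} for both rubrics, any generic list can be lengthened: the next point need only avoid finitely many closed nowhere dense sets.

Choose $y^0,\dots,y^K$ generic at $x$. For each $j$, choose $w_1,\dots,w_{K-1}$ so that $x,w_1,\dots,w_{K-1}$ is generic at $y^j$. Near $y^j$, the set $\bigcap_iS_{w_i}$ is an analytic arc transversal to $S_x$. Near $h(y^j)$, its image is $\bigcap_i\tilde S_{h(w_i)}$, an analytic arc transversal to $\tilde S_{h(x)}$. Let $\tau_j,\tilde\tau_j$ be the two gauges, and let $f_j$ express $h$ in the parameters of the two arcs. Then $f_j$ is continuous and strictly monotone, and $\tilde\tau_j\circ h=f_j\circ\tau_j$ near $x$.

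\emph{Step 3: a functional equation.}
In the charts $(\tau_1,\dots,\tau_K)$ and $(\tilde\tau_1,\dots,\tilde\tau_K)$, the map $h$ is $f(t)=(f_1(t_1),\dots,f_K(t_K))$. Let $P,\tilde P$ be $\tau_0,\tilde\tau_0$ written in these charts. By genericity, none of their first partial derivatives vanishes near the origin. On a small box,
\begin{equation}\label{eq:feq}
f_0(P(t))=\tilde P\big(f_1(t_1),\dots,f_K(t_K)\big).
\end{equation}
Fix $j\ge1$ and $t_j$. As the other coordinates vary, $P(t)$ covers an interval, so by Fact~\ref{f:ode} we can choose them with $f_0$ differentiable at $P(t)$. Solving \eqref{eq:feq} for $f_j$, with those coordinates frozen, shows that $f_j$ is differentiable at $t_j$. Thus $f_1,\dots,f_K$ are differentiable everywhere, and by \eqref{eq:feq} so is $f_0$ on the range of $P$. Differentiating in $t_j$ and in some other $t_i$, and eliminating $f_0'$, gives
\[
f_j'(t_j)=f_i'(t_i)\,\frac{\partial_jP}{\partial_iP}(t)\,\frac{\partial_i\tilde P}{\partial_j\tilde P}(f(t)).
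\]
With all coordinates but $t_j$ frozen, this is an analytic differential equation for $f_j$. So $f_j$ is analytic. The inverses $f_j^{-1}$ satisfy \eqref{eq:feq} with $P$ and $\tilde P$ exchanged, so they are analytic too.
\end{proof}

\subsection{Stage 2: the new features are the old ones}

\paragraph{A working box.}
Let $\phi_k$ be nonlinear. Since $p_k$ and its gradient vanish on the diagonal, near the diagonal we can write $p_k=(s-t)^r\rho(s,t)$, with $r\ge2$, $\rho$ analytic and $\rho(s,s)\not\equiv0$. Then $\delta_k=(s-t)^{r-2}\big(-r(r-1)\rho+O(s-t)\big)$. So every score outside a discrete set has a neighborhood in which
\begin{equation}\label{eq:box}
p_k(s,t)=0\iff\delta_k(s,t)=0\iff s=t .
\end{equation}
By Lemma~\ref{lem:smooth}, we can fix an open box $B\subseteq\Omega_0$ on which $h$ is an analytic diffeomorphism, such that \eqref{eq:box} holds for the nonlinear $\phi_k$ on $B$ and for the nonlinear $\psi_l$ on $h(B)$. On $B\times B$ the two margins have the same sign and nonzero gradients. Hence
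\begin{equation}\label{eq:mult}
\Psi(h(x),h(y))=\lambda(x,y)\,\Phi(x,y)
\end{equation}
for an analytic function $\lambda>0$. Let $M$ be the hypersurface of tied pairs in $B\times B$.

\begin{lemma}[Counting differences]\label{lem:rank}
For $(x,y)\in M$, let $N$ be the number of nonlinear features of $\phi$ on which $x$ and $y$ differ. Let $\tilde N$ be the same count for $\psi$, $h(x)$ and $h(y)$. Then $\min(N,3)=\min(\tilde N,3)$.
\end{lemma}

\begin{proof}
Consider the bilinear form $\sum_k\delta_k(x_k,y_k)\xi_k\eta_k$, restricted to $\xi\perp\nabla_1\Phi(x,y)$ and $\eta\perp\nabla_2\Phi(x,y)$. By \eqref{eq:mult}, $Dh(x)$ and $Dh(y)$ map these two hyperplanes onto the corresponding ones for $\Psi$. Differentiate \eqref{eq:mult} along $\xi$ in $x$ and along $\eta$ in $y$. Every term with a derivative of $\lambda$ vanishes, which leaves
\[
\sum_l\tilde\delta_l\big(h_l(x),h_l(y)\big)\,(Dh(x)\xi)_l\,(Dh(y)\eta)_l=\lambda\sum_k\delta_k(x_k,y_k)\,\xi_k\eta_k .
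\]
So the two restricted forms have the same rank.

By \eqref{eq:box}, exactly $N$ of the coefficients $\delta_k(x_k,y_k)$ are nonzero. If $N<K$, drop a coordinate whose coefficient is zero. The normals have no zero entry, so both hyperplanes project isomorphically onto the other $K-1$ coordinates, and the rank is $N$. If $N=K$, each of the two restrictions lowers the rank by at most one, so the rank is at least $K-2\ge3$. In both cases $\min(\mathrm{rank},3)=\min(N,3)$. The same holds for $\tilde N$.
\end{proof}

A tie with $N=1$ exists if and only if some kernel is linear, because a difference on one feature must be offset on another. By Lemma~\ref{lem:rank}, either both rubrics have a linear kernel or neither does. In the first case we give it index $K$ in both.

\begin{lemma}[Axes at a fixed total]\label{lem:axes}
After reordering the new features, there are analytic functions $G$ and $H_k$, with $\partial_1H_k$ nowhere zero, such that on $B$
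\[
U(h(x))=G(U(x)),\qquad h_k(x)=H_k(x_k,U(x))\quad\text{for every nonlinear }\phi_k.
\]
If no kernel is linear, $Dh(x)$ acts on $\vone^\perp$ as a scalar.
\end{lemma}

\begin{proof}
Let $x\in B$ and $A=Dh(x)$. Suppose first that no kernel is linear. Near $x$, the points $y\in S_x$ with $N\le2$ form $\binom K2$ analytic arcs. On each, only two coordinates $i,j$ move, and the tangent at $x$ is $e_i-e_j$. By Lemma~\ref{lem:rank}, $A$ permutes the lines $\R(e_i-e_j)$. This permutation is continuous in $x$, hence constant on $B$.

Two of these lines span a plane containing a third exactly when their index pairs intersect. So the induced permutation of pairs preserves intersection. Four or more pairwise intersecting pairs have a common index. Hence the $K-1$ pairs containing a given index are sent to the pairs containing a single index, and the permutation of pairs comes from a permutation of indices. After reordering, $A(e_i-e_j)=a_{ij}(e_i-e_j)$. The relation $(e_i-e_j)+(e_j-e_k)=e_i-e_k$ forces all the $a_{ij}$ to be equal.

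If feature $K$ is linear, use instead the points with $N\le1$. They form $K-1$ arcs with tangents $e_k-e_K$, so after reordering $A(e_k-e_K)=a_k(e_k-e_K)$ for $k<K$.

In both cases $A$ preserves $\vone^\perp$. For each nonlinear feature $k$ there is also $a_k(x)\ne0$ with $(A\xi)_k=a_k(x)\xi_k$ on $\vone^\perp$. So $U\circ h$ is constant on the slices of $B$ where $U$ is fixed, and $h_k$ is constant on those where $U$ and $x_k$ are fixed; these slices are convex. Finally, $\partial_1H_k=a_k$.
\end{proof}

The four-feature example of Theorem~\ref{thm:sharp} has exactly this form, with $H_k=U-2x_k$. Removing the dependence on $U$ uses five features a second time.

\begin{lemma}[No dependence on the total]\label{lem:shear}
For every nonlinear $\phi_k$, we have $h_k(x)=g_k(x_k)$ on $B$, with $g_k$ analytic and $g_k'$ nowhere zero.
\end{lemma}

\begin{proof}
\emph{Step 1: differentiating along ties.}
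Put $z_k=(x_k,y_k)$, $\theta=(u,u')=\sum_kz_k$ and $n_k=\nabla\phi_k(z_k)\in\R^2$. Define $\chi_k(z_k,\theta)=\tilde p_k\big(H_k(x_k,u),H_k(y_k,u')\big)$ for nonlinear features, and $\chi_k=0$ for a linear one. Then
\begin{equation}\label{eq:split}
\Psi(h(x),h(y))=G(u)-G(u')+\sum_k\chi_k(z_k,\theta).
\end{equation}
Differentiate \eqref{eq:mult} in $z_k$ at a point of $M$. The contribution through $\theta$ is the same for every $k$. So there is an analytic $\omega:M\to\R^2$ with
\[
\nabla\chi_k=\lambda n_k+\omega\qquad\text{on $M$, for all }k .
\]
Here and below, derivatives of $\chi_k$ are in $z_k$ with $\theta$ held fixed. Let $\zeta=(\zeta_1,\dots,\zeta_K)\in(\R^2)^K$ satisfy
\begin{equation}\label{eq:tangent}
\sum_k\zeta_k=0,\qquad\sum_kn_k\cdot\zeta_k=0 .
\end{equation}
Then $\zeta$ is tangent to $M$, and $\theta$ has derivative zero along it. Writing a dot for the derivative along $\zeta$, we get
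\begin{equation}\label{eq:Q}
Q_k\zeta_k=\dot\lambda\,n_k+\dot\omega\quad\text{for all }k,\qquad Q_k:=\nabla^2\chi_k-\lambda\nabla^2\phi_k .
\end{equation}

\emph{Step 2: $Q_k$ vanishes.}
Fix $k$ and four other distinct indices $i,j,l,m$. The points of $M$ with $n_i\ne n_j$ and $n_l\ne n_m$ are dense. Indeed, $(z_i,z_j)$ varies freely on $M$, so $n_i=n_j$ on an open subset would make both gradients constant and both kernels linear; the same holds for $l,m$.

At such a point, take any $\zeta_k\in\R^2$. Choose $\zeta_i$ with $(n_i-n_j)\cdot\zeta_i=-(n_k-n_j)\cdot\zeta_k$, set $\zeta_j=-\zeta_k-\zeta_i$, and set the other blocks to zero. Then \eqref{eq:tangent} holds. Equations $l$ and $m$ of \eqref{eq:Q} read $\dot\lambda n_l+\dot\omega=\dot\lambda n_m+\dot\omega=0$, so $\dot\lambda=0$ and $\dot\omega=0$. Equation $k$ now gives $Q_k\zeta_k=0$. By continuity, $Q_k=0$ on all of $M$.

\emph{Step 3: conclusion.}
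For nonlinear $\phi_k$, the off-diagonal entry of $Q_k=0$ is
\[
\partial_1H_k(x_k,u)\,\partial_1H_k(y_k,u')\,\tilde\delta_k\big(h_k(x),h_k(y)\big)=\lambda\,\delta_k(x_k,y_k).
\]
By \eqref{eq:box}, a tie with $y_k=x_k$ therefore has $h_k(y)=h_k(x)$, that is, $H_k(x_k,U(y))=H_k(x_k,U(x))$.

Fix $x\in B$, and let $\mathcal Y$ be a small connected neighborhood of $x$ in $\{y\in S_x:y_k=x_k\}$. If $U$ were constant on $\mathcal Y$, Lemma~\ref{lem:sep} would make $\partial_2\phi_j(x_j,\cdot)$ constant for each $j\ne k$. Then $p_j(x_j,\cdot)\equiv0$, which contradicts \eqref{eq:box} for a nonlinear $\phi_j$. So $U(\mathcal Y)$ is an interval of positive length containing $U(x)$, and $H_k(x_k,\cdot)$ is constant on it. Hence $\partial_2H_k(x_k,U(x))=0$ for every $x\in B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a).} On $B$, the matrix $Dh$ is diagonal by Lemma~\ref{lem:shear} and scalar on $\vone^\perp$ by Lemma~\ref{lem:axes}. So $g_j'(x_j)=g_k'(x_k)$ for all $j,k$ and all $x\in B$. These derivatives thus equal one constant $c$, and $h(x)=cx+b$ on $B$. Since $x+\epsilon e_1$ beats $x$, we have $c>0$.

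Next, $\Omega_0$ is connected. The set of regular points of $\Omega$ is connected, since its complement is a locally finite union of subspaces of codimension two. Each regular point has a neighborhood $V$ of regular points that $h$ maps homeomorphically onto a ball. The same fact for $\psi$ shows that $V\cap\Omega_0$ is connected and dense in $V$, and the claim follows. As $h$ is analytic on $\Omega_0$, we get $h(x)=cx+b$ on $\Omega_0$, and on $\Omega$ by continuity.

Finally, fix $x\in\Omega$. The sum $\sum_k\psi_k(cx_k+b_k,cy_k+b_k)$ vanishes for $y\in S_x\cap\Omega$. By Lemma~\ref{lem:sep}, its $k$-th term is an affine function of $\phi_k(x_k,y_k)$ as $y_k$ ranges over the projection of $\Omega$. Comparing values and derivatives at $y_k=x_k$ shows that it equals $c\,\phi_k(x_k,y_k)$.

\emph{(b).} We have shown that $\psi_K$ is linear. By \eqref{eq:split} and Lemma~\ref{lem:shear}, on $M$
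\begin{equation}\label{eq:flat}
G(U(x))-G(U(y))+\sum_{k<K}\tilde p_k\big(g_k(x_k),g_k(y_k)\big)=0 .
\end{equation}
Adding the same amount to $x_K$ and $y_K$ preserves a tie, so $G'(U(x))=G'(U(y))$ on $M$. For fixed $x$, the value $U(y)$ covers an interval of positive length containing $U(x)$, as in Step 3 above. Hence $G'$ is a constant $c$, and $c>0$ because $x+\epsilon e_K$ beats $x$.

Apply \eqref{eq:flat} to ties that differ only on features $k$ and $K$. For these, $U(x)-U(y)=-p_k(x_k,y_k)$, so $\tilde p_k(g_k(s),g_k(t))=c\,p_k(s,t)$ for $t$ near $s$. For difference kernels, the leading terms of $p_k$ and $\tilde p_k$ at the diagonal are $\rho\,(s-t)^r$ and $\tilde\rho\,(s-t)^{\tilde r}$, with nonzero constants $\rho,\tilde\rho$. Letting $t\to s$ gives $\tilde r=r$ and $\tilde\rho\,g_k'(s)^r=c\rho$. So $g_k$ is affine. The claims now hold on $B$. They extend to $\Omega$ by analyticity, because here $\Omega_0=\Omega$.
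\end{proof}

\section{Estimation Theory}
\label{app:est}

Throughout this appendix we assume A\ref{a:class}--A\ref{a:noise}. Constants $c,C>0$ may change from line to line. We use two standard tools.

\begin{fact}[Bernstein]\label{f:bern}
If independent centered variables are bounded by $b$ and have total variance at most $V$, their sum exceeds $t$ in absolute value with probability at most $2\exp\big(-t^2/(2V+2bt/3)\big)$.
\end{fact}

\begin{fact}[Empirical measures~\cite{fournier}]\label{f:wass}
For $K\ge3$, the empirical measure of $n$ independent draws from any distribution on $[-R,R]^K$ has expected $W_1$ distance at most $C(K,R)\,n^{-1/K}$ from that distribution.
\end{fact}

For a fixed $(\phi,\mu)\in\gC$, the density is bounded and $\partial_2\phi_1$ is bounded away from zero on $[-R,R]^2$. Hence
\begin{equation}\label{eq:slab}
\mu\{y:|\Phi(x,y)|\le t\}\le Ct\qquad\text{for all }x\in[-R,R]^K,\ t\ge0 .
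\end{equation}
In particular, ties have probability zero.

\subsection{Identification without continuity}

\begin{lemma}[Separation]\label{lem:twin}
Let $(\phi,\mu)\in\gC$ and $z,z'\in[-R,R]^K$. Suppose that $\Phi(z,\cdot)$ takes both signs on $\Omega$, as it does whenever $z\in\Omega$. If $\Phi(z,\cdot)\,\Phi(z',\cdot)\ge0$ on $\Omega$, then $z'=z$.
\end{lemma}

\begin{proof}
Since $\Omega$ is connected, $S_z\cap\Omega$ is nonempty. The function $\Phi(z,\cdot)$ changes sign at each of its points, so $\Phi(z',\cdot)$ vanishes there. By Lemma~\ref{lem:sep}, $\phi_k(z_k',\cdot)=\lambda\phi_k(z_k,\cdot)+c_k$. If $z_k'\ne z_k$, evaluating at $z_k$ and at $z_k'$ gives $c_k=\phi_k(z_k',z_k)=\lambda\phi_k(z_k',z_k)\neq0$. So $\lambda=1$, which contradicts A\ref{a:period}.
\end{proof}

\begin{lemma}[Couplings]\label{lem:coupling}
Let $(\phi,\mu),(\psi,\nu)\in\gC$ have $K$ and $L$ features. Let $\pi$ be a coupling of $\mu$ and $\nu$ such that $\Phi(x,y)\Psi(z,w)\ge0$ for all $(x,z),(y,w)$ in its support $\Gamma$. Then $L=K$ and, after reordering, $z=x$ holds $\pi$-almost surely and $\psi_k=\phi_k$ on $[-R,R]^2$.
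\end{lemma}

\begin{proof}
By symmetry, assume $L\le K$. Ties have probability zero, so each $(x,z)\in\Gamma$ satisfies
\begin{equation}\label{eq:ae}
\sgn\Phi(x,y)=\sgn\Psi(z,w)\qquad\text{for $\pi$-almost every }(y,w).
\end{equation}
Let $x\in\Omega$. Since $\Gamma$ is compact, it contains some $(x,z)$. By \eqref{eq:ae}, $\Psi(z,\cdot)$ takes both signs on the open set that carries $\nu$. If also $(x,z')\in\Gamma$, then $\Psi(z,\cdot)\Psi(z',\cdot)\ge0$ almost everywhere on that set, hence everywhere on it, and Lemma~\ref{lem:twin} gives $z'=z$. In the same way, $(x',z)\in\Gamma$ implies $x'=x$.

Over $\Omega$, the set $\Gamma$ is thus the graph of an injective map $h$. This map is bounded and has a closed graph, so it is continuous. By Fact~\ref{f:domain}, $L=K$ and $h$ is open. Each of $\Phi(x,y)$ and $\Psi(h(x),h(y))$ therefore takes both signs near any of its zeros. Their product is nonnegative, so \eqref{eq:same} holds. Theorem~\ref{thm:main}(a) gives $h(x)=cx+b$, and the normalization of $\mu$ and $\nu$ forces $b=0$ and $c=1$. The kernels agree on an open set, hence on $[-R,R]^2$.
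\end{proof}

\subsection{Recovery on a sparse graph}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
\emph{Step 1: a good event.}
Write $v_{ij}=v(x_i,x_j)$. Consider the event that no two items are tied, the truth is feasible in \eqref{eq:estimator}, and, before any corruption, all sets $\mathcal I,\mathcal J$ of items satisfy
\begin{equation}\label{eq:cut}
\Big|\sum_{i\in\mathcal I,\,j\in\mathcal J}\Big(Y_{ij}-\frac dn\,v_{ij}\Big)\Big|+\Big|\sum_{i\in\mathcal I,\,j\in\mathcal J}\Big(|Y_{ij}|-\frac dn\Big)\Big|\le Cn\sqrt d .
\end{equation}
The diagonal terms contribute at most $d$. Given the scores, the other terms of each sum, grouped by unordered pair, are independent, centered and bounded by $4$, with total variance at most $2nd$. For a large absolute $C$, Fact~\ref{f:bern} and a union bound over the $4^n$ choices of sets give \eqref{eq:cut} with probability at least $1-e^{-n}$. With Fact~\ref{f:wass}, the event has probability tending to one as $n\to\infty$, uniformly over $\gC$. On this event a maximizer exists, since the objective takes finitely many values.

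\emph{Step 2: passing to a limit.}
Suppose the theorem fails for some $\varepsilon$. Then there is a sequence of instances with $n\ge d\ge d_0\to\infty$, each on the good event and each with a maximizer that violates the conclusion. After corruption, the left side of \eqref{eq:cut} is still $o(nd)$, uniformly in $\mathcal I,\mathcal J$. Pass to a subsequence along which the true pairs converge to some $(\phi,\mu)\in\gC$, the fitted pairs converge to some $(\psi,\nu)\in\gC$, and the empirical measures of the points $(x_i,z_i)$ converge weakly to some $\pi$. By the $W_1$ constraints, $\pi$ couples $\mu$ and $\nu$. Let $\Phi_n,\Psi_n$ denote the true and fitted margins along the sequence.

\emph{Step 3: replacing verdicts by their means.}
We claim that
\begin{equation}\label{eq:replace}
\frac1{nd}\sum_{i,j}\Big(Y_{ij}-\frac dn\,v_{ij}\Big)\sgn\Psi_n(z_i,z_j)\to0 .
\end{equation}
Fix $t>0$. Cut $[-R,R]^L$ into finitely many cells so that $\Psi$ varies by at most $t$ on each product of two cells. On a product where $|\Psi|>2t$ somewhere, $\sgn\Psi_n$ is eventually constant, so by \eqref{eq:cut} the corresponding pairs contribute $o(1)$. The other products lie in the closed set $\{|\Psi|\le2t\}$. By the second term of \eqref{eq:cut}, together they contribute at most $2(\nu\otimes\nu)\{|\Psi|\le2t\}+o(1)$. Letting $t\to0$ and using \eqref{eq:slab} proves \eqref{eq:replace}. The same argument applies with $\Phi_n(x_i,x_j)$ in place of $\Psi_n(z_i,z_j)$.

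\emph{Step 4: conclusion.}
The fit scores at least as well as the truth, so by Step 3
\[
\limsup\ \frac1{n^2}\sum_{i,j}v_{ij}\big(\sgn\Phi_n(x_i,x_j)-\sgn\Psi_n(z_i,z_j)\big)\le0 .
\]
By A\ref{a:noise}, every term is nonnegative, and it is at least $2\kappa|\Phi_n(x_i,x_j)|^\alpha$ when the two signs are opposite. Suppose two points in the support of $\pi$ had $\Phi(x,y)\Psi(z,w)<0$. Small neighborhoods of them would each contain a fraction of the items bounded away from zero, and the limit superior would be positive. So Lemma~\ref{lem:coupling} applies. It gives $L=K$, $\psi=\phi$ and $n^{-1}\sum_i\norm{z_i-x_i}\to\int\norm{z-x}\,d\pi=0$, after reordering. This contradicts the choice of the sequence.
\end{proof}

\subsection{Scoring against anchors}

The argument combines Theorem~\ref{thm:sparse} with the margin technique of Mammen and Tsybakov~\cite{mammen}.

\begin{proof}[Proof of Theorem~\ref{thm:new}]
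Let $x\in\Omega$ be regular, which holds for $\mu$-almost every $x$.

\emph{Step 1: reduction to a known rubric.}
Fix $m$. The anchors' true scores $y_1,\dots,y_m$ are independent draws from $\mu$. By Theorem~\ref{thm:sparse} and Markov's inequality, the errors in their fitted scores and in the kernels tend to zero in probability as $d\to\infty$. The finitely many numbers $\Phi(z,y_j)$, with $z$ on the grid, are almost surely nonzero, and their law does not depend on $n$ or $d$. With probability tending to one, $\hat x$ therefore maximizes $\sum_jY_j\sgn\Phi(z,y_j)$ over the grid.

\emph{Step 2: disagreement is comparable to distance.}
Let $D(z)=\mu\{y:\Phi(x,y)\Phi(z,y)<0\}$. We claim that on $[-R,R]^K$
\begin{equation}\label{eq:D}
c\norm{z-x}\le D(z)\le C\norm{z-x}.
\end{equation}
Opposite signs force $|\Phi(x,y)|\le C\norm{z-x}$, so the upper bound follows from \eqref{eq:slab}. If the lower bound fails, there are points $z^r\ne x$ with $D(z^r)/\norm{z^r-x}\to0$. By Fatou's lemma, each of their limit points has $D=0$, and so equals $x$ by Lemma~\ref{lem:twin}. Along a subsequence, $z^r=x+t_r\xi^r$ with $t_r\downarrow0$ and unit vectors $\xi^r\to\xi$.

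Lemma~\ref{lem:span} gives $y^*\in S_x\cap\Omega$ with $\nabla_1\Phi(x,y^*)\cdot\xi\ne0$. Say it is positive; the other case is symmetric. For large $r$, we have $\Phi(z^r,y)\ge\Phi(x,y)+ct_r$ on a fixed neighborhood of $y^*$. The signs are opposite on the part of this neighborhood where $-ct_r<\Phi(x,y)<0$. That part has measure at least a constant times $t_r$, a contradiction.

\emph{Step 3: the upper bound.}
Let $Z(z)$ be the average over $j$ of $Y_j\big(\sgn\Phi(x,y_j)-\sgn\Phi(z,y_j)\big)$. Each term has variance at most $4D(z)$. By \eqref{eq:slab}, at least half of the disagreement set, in measure, has $|\Phi(x,y)|\ge cD(z)$. So A\ref{a:noise} gives $cD(z)^{1+\alpha}\le\E Z(z)\le2D(z)$. Put $\ell=(\log m)/m$. By Fact~\ref{f:bern} and a union bound over the $O(m^K)$ grid points, with probability at least $1-1/m$,
\[
|Z(z)-\E Z(z)|\le C\big(\sqrt{D(z)\ell}+\ell\big)\qquad\text{at every grid point.}
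\]
The grid point nearest to $x$ has $D\le C/m$, hence $Z\le C\ell$. Since $\hat x$ minimizes $Z$, we get $cD(\hat x)^{1+\alpha}\le C(\sqrt{D(\hat x)\ell}+\ell)$. Therefore $D(\hat x)\le C\ell^{1/(2\alpha+1)}$, and \eqref{eq:D} gives the stated rate.

\emph{Step 4: the lower bound.}
Take $x'\in\Omega$ at distance $t$ from $x$, and let $a(y)=\kappa\max\big(|\Phi(x,y)|,|\Phi(x',y)|\big)^\alpha$. The mean verdicts $v(x,y)=a(y)\sgn\Phi(x,y)$ and $v(x',y)=a(y)\sgn\Phi(x',y)$ are allowed by A\ref{a:noise}. By \eqref{eq:slab}, they differ only on a set of anchors of measure at most $Ct$, where $a\le Ct^\alpha$. Two $\pm1$ variables with means $a$ and $-a$ have squared Hellinger distance at most $2a^2$. So the laws of the $m$ anchors and verdicts under $x$ and under $x'$ have squared Hellinger distance at most $Cm\,t^{2\alpha+1}$. For $t=c\,m^{-1/(2\alpha+1)}$ with $c$ small, their total variation distance is at most $1/2$. Any estimator then has error at least $t/2$ with probability at least $1/4$ under one of the two.
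\end{proof}

\end{document}
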